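# Sharp Rates for Saddle-to-Saddle Dynamics in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the initialisation scale $\alpha$ tends to zero, gradient flow on a two-layer diagonal linear network approaches a process that jumps between saddles. Pesme and Flammarion proved this for the square loss and data in general position, and left open the rate of convergence and the case of other losses. We answer both questions with no assumption on the data. Convergence holds for every differentiable strictly convex loss that has a minimiser, and entropy breaks the ties between saddles. For smooth losses with positive curvature, the error is $O(1/\ln(1/\alpha))$ away from the jumps, and the jumps occur within $O(\ln\ln(1/\alpha))$ of their predicted training times. Both orders are optimal. The error on a plateau is polynomially small in $\alpha$ exactly when its saddle satisfies strict complementarity. When all saddles before the last one do, which is generic for the square loss, we approximate the whole trajectory, jumps included, with a polynomially small error that is uniform in time.

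## 1 Introduction

A network trained from very small weights often improves in stages. Its loss stays flat for a long time, drops abruptly, and then stays flat again. Each plateau corresponds to a saddle of the training loss, and the sequence of saddles determines which models early stopping can return [8].

Diagonal linear networks are a setting where this behaviour can be studied exactly. Their training ends near a solution of minimum $\ell_1$-norm [14], and the distance to that solution is well understood as a function of the initialisation scale [13, 9]. After a first result of Berthier [2], Pesme and Flammarion [10, Theorem 2] identified the limit of the entire trajectory, for the square loss and data in general position. Their result has since been extended to other mirror potentials [4], architectures [15] and initialisations [7].

These trajectory theorems are qualitative. They do not say how close a network with a given initialisation is to the limit, or how accurate the predicted jump times are. Pesme and Flammarion leave this question open, and they also conjecture that their theorem holds for strictly convex losses. We determine the optimal rate, prove convergence for these losses, and remove the general position assumption.

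### 1.1 Informal statement of the main result

**Theorem 1 (Main result, informal).** *For any data matrix and any strictly convex regression loss, the time-rescaled flow converges to the piecewise constant process computed by Algorithm 1. If the loss is smooth with positive curvature, then:*

- *the error is $O(1/\ln(1/\alpha))$ away from the jumps, and the $k$-th jump occurs at training time $t_k\ln(1/\alpha)+O(\ln\ln(1/\alpha))$; neither order can be improved;*
- *on each plateau the error decays like a power of $\alpha$ or faster if the saddle is regular, and no faster than a power of $1/\ln(1/\alpha)$ otherwise;*
- *if all saddles before the last one are regular, the flow is within $O(\alpha^c)$ of a sum of fixed heteroclinic orbits at all times.*

Section 2 describes the model and Section 3 the limiting process. Section 4 contains the formal results, and Section 5 compares them with earlier work. The proofs are in the appendix and are self-contained.

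## 2 Problem setup and dual form of the flow

### 2.1 Setup

**Loss.** Let $X\in\mathbb R^{n\times d}$ be any matrix and let $L(\beta)=f(X\beta)$. We use one of two assumptions.

**Assumption 1.** The function $f$ is differentiable and strictly convex, and it attains its minimum.

**Assumption 2.** In addition, $f$ is $C^3$ and its Hessian is positive definite everywhere.

The square loss $f(z)=\|z-y\|^2/(2n)$ satisfies both. Assumption 1 covers the losses $\sum_i\ell(y_i,z_i)$ of the conjecture in [10, Section 4], and it makes the sublevel sets of $f$ compact. Both assumptions pass to the restriction of $f$ to the range of $X$, so we may suppose that $X$ is onto. We exclude the case $\nabla L(0)=0$, in which the flow does not move.

**Network and time scale.** We write $\beta=u\odot v$ and run gradient flow on $L(u\odot v)$ from $u=\sqrt2\alpha\mathbf 1$, $v=0$, with $0<\alpha<1$. Let $\beta^\alpha(\tau)$ be the predictor at training time $\tau$. If the flow is not unique, which Assumption 1 alone does not rule out, our statements hold for every solution. As in [10], we accelerate time by setting
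$$\lambda=\ln(1/\alpha),\qquad \tilde\beta^\alpha_t=\beta^\alpha(\lambda t).$$
The positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on $X$ and $f$.

### 2.2 Using the mirror structure

We use the mirror flow representation [14, 1] in nonnegative coordinates, as in [3]. Indices $j$ range over $\{\pm1,\dots,\pm d\}$. Let $a_i$ be the $i$-th column of $X$, let $a_{-i}=-a_i$, and let $A$ be the matrix with columns $a_j$. Put
$$w_{\pm i}=\tfrac14(u[i]\pm v[i])^2,\qquad (Pw)[i]=w_i-w_{-i},\qquad z=Aw,\qquad r=-\nabla f(z).$$
Then $\beta^\alpha=Pw$ and $z=X\beta^\alpha$, and the flow becomes
$$\dot w_j=2w_j\langle a_j,r\rangle,\qquad w_j(0)=\alpha^2/2.\tag{1}$$
With $\psi(x)=e^{2x}/2$, integration gives
$$w_j=\psi(\langle a_j,\theta\rangle-\lambda),\qquad \dot\theta=r,\qquad \theta(0)=0.\tag{2}$$

## 3 Construction of the limiting process for arbitrary data

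Equation (2) suggests the limit. If $w$ stays bounded, then $\theta/\lambda$ must stay near the polytope $\{\langle a_j,\cdot\rangle\le1\text{ for all }j\}$, and $w_j$ is negligible unless the $j$-th constraint is tight.

### 3.1 The saddle-to-saddle algorithm with entropic tie-breaking

Let $h(w)=\frac12\sum_jw_j(\ln(2w_j)-1)$, so that $\partial_jh(w)=\psi^{-1}(w_j)$.

> **Algorithm 1.** Start from $t_0=0$ and $\theta_0=0$. For $k=0,1,\dots$:
>
> 1. Let $I_k=\{j:\langle a_j,\theta_k\rangle=1\}$. Let $z_k$ minimise $f$ over the convex cone generated by $(a_j)_{j\in I_k}$, and put $r_k=-\nabla f(z_k)$.
> 2. Let $w^k$ minimise $h$ over $W_k=\{w\ge0:\operatorname{supp}w\subset I_k,\ Aw=z_k\}$, and put $\beta_k=Pw^k$.
> 3. If $r_k=0$, stop and set $p=k$, $t_{p+1}=\infty$. Otherwise set
> $$t_{k+1}=t_k+\min_{j:\langle a_j,r_k\rangle>0}\frac{1-\langle a_j,\theta_k\rangle}{\langle a_j,r_k\rangle},\qquad\theta_{k+1}=\theta_k+(t_{k+1}-t_k)r_k.$$

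For the square loss, steps 1 and 3 are the algorithm of [10], whose dual vector is $s=X^\top\theta$. It is also the adaptive inverse scale space method of [5]. In general position $W_k$ is a single point. Otherwise, step 2 selects the candidate with the largest entropy $-\sum_i|\beta[i]|\ln|\beta[i]|$.

We call every $\beta_k$ a saddle, including the last one. For $t\in[t_k,t_{k+1})$, define the limiting process, its dual path and the *gaps* by
$$\tilde\beta^\circ_t=\beta_k,\qquad\theta^\circ_t=\theta_k+(t-t_k)r_k,\qquad g_j(t)=1-\langle a_j,\theta^\circ_t\rangle.$$
We also need the sets
$$S_k=\operatorname{supp}w^k,\qquad J_k=\{j\in I_k:\langle a_j,r_k\rangle=0\}.$$

**Proposition 1.** *Under Assumption 1, Algorithm 1 is well defined and terminates. The gaps are nonnegative, $S_k\subset J_k$, and $L(\beta_k)$ is strictly decreasing in $k$. Among the minimisers of $L$ of least $\ell_1$-norm, $\beta_p$ has the largest entropy.*

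### 3.2 Regular and degenerate saddles, with a 3d example

We call $\beta_k$ **regular** if $S_k=J_k$, and **degenerate** otherwise. Regularity is a strict complementarity condition: every constraint that stays tight throughout the plateau carries a nonzero coordinate. The saddle $\beta_0=0$ is always regular.

**Proposition 2.** *Consider the square loss.*

*(a) For every $X$ and every $y$ outside a finite union of hyperplanes, all saddles are regular.*

*(b) For every $\beta^\star$ and almost every $X$, if $y=X\beta^\star$ then $\beta_0,\dots,\beta_{p-1}$ are regular.*

The last saddle is left out of (b) because it is degenerate whenever a coordinate switches off during the last jump.

**Example.** Let $f(z)=\frac12\|z-y\|^2$ on $\mathbb R^3$, with
$$a_1=(1,0,0),\quad a_2=(1,1,0),\quad a_3=(0,1,1),\quad y=(1,0,\tfrac12).$$
The matrix $X$ is invertible, so the data are in general position. Algorithm 1 gives the following.

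| $k$ | $t_k$ | $I_k$ | $\beta_k$ | $r_k$ |
|---|---|---|---|---|
| 1 | 1 | $\{1,2\}$ | $(1,0,0)$ | $(0,0,\frac12)$ |
| 2 | 2 | $\{1,2,3\}$ | $(1,0,\frac14)$ | $(0,-\frac14,\frac14)$ |
| 3 | 10 | $\{1,-2,3\}$ | $(\frac32,-\frac12,\frac12)$ | $0$ |

Here $J_1=\{1,2\}$ and $S_1=\{1\}$, so $\beta_1$ is degenerate. We will see that the second coordinate decays slowly on this plateau, and that this delays the next jump.

## 4 Convergence of the iterates and its rate

Let $\delta(t)=\min_{1\le k\le p}|t-t_k|$ be the distance to the nearest jump time.

**Theorem 2 (Any data, any strictly convex loss).** *Under Assumption 1, for every $\delta_0>0$, the flow $\tilde\beta^\alpha$ converges to $\tilde\beta^\circ$ as $\alpha\to0$, uniformly on $\{t\ge0:\delta(t)\ge\delta_0\}$.*

To state the rates, let $\underline g(t)=\min_{j\notin J_k}g_j(t)$ for $t\in(t_k,t_{k+1})$. Let $\mu_k$ be the smallest nonzero eigenvalue of $\operatorname{diag}(|\beta_k|)\nabla^2L(\beta_k)$, with $\mu_0=\infty$. Both quantities are positive and can be computed from Algorithm 1.

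**Theorem 3 (Optimal rates).** *Under Assumption 2, there are $C,c,\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$. In (ii) and (iii), the time $t\in(t_k,t_{k+1})$ is fixed and the constants may also depend on it.*

*(i) For every $t\ge0$ with $\delta(t)\ge C\ln\lambda/\lambda$,*
$$\|\tilde\beta^\alpha_t-\tilde\beta^\circ_t\|\le\frac{C}{\lambda\,\delta(t)}+C\alpha^c.$$

*(ii) If $\beta_k$ is regular, then*
$$\|\tilde\beta^\alpha_t-\beta_k\|\le\lambda^C\alpha^{2\min\{\underline g(t),\ \mu_k(t-t_k)\}}.$$
*If moreover $\underline g(t)<1$, then $\|\tilde\beta^\alpha_t-\beta_k\|\ge\lambda^{-C}\alpha^{2\underline g(t)}$.*

*(iii) If $\beta_k$ is degenerate, then $\|\tilde\beta^\alpha_t-\beta_k\|\ge\lambda^{-C}$. If it is the first degenerate saddle, then $\|\tilde\beta^\alpha_t-\beta_k\|\ge c/\lambda$.*

*(iv) In the example of Section 3.2, $\|\tilde\beta^\alpha_t-\tilde\beta^\circ_t\|\ge1/5$ at $t=t_2+\ln\lambda/(2\lambda)$.*

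**Sharpness.** By (iii), the order $1/\lambda$ in (i) is attained by every problem that has a degenerate saddle. By (iv), the excluded windows cannot have width $o(\ln\lambda/\lambda)$, even for the square loss in general position. The two exponents in (ii) agree on the final part of every regular plateau with $k<p$, because $\underline g(t)\to0$ as $t\to t_{k+1}$.

**Resolving the jumps.** A piecewise constant process cannot approximate the flow uniformly. The next result replaces each jump by a curve.

**Theorem 4 (Uniform approximation).** *Suppose that Assumption 2 holds and that $\beta_0,\dots,\beta_{p-1}$ are regular. There are curves $\gamma_1,\dots,\gamma_p:\mathbb R\to\mathbb R^d$, independent of $\alpha$, with*
$$\dot\gamma_k=-2|\gamma_k|\odot\nabla L(\gamma_k),\qquad\gamma_k(-\infty)=\beta_{k-1},\qquad\gamma_k(+\infty)=\beta_k,$$
*such that for all small $\alpha$,*
$$\sup_{\tau\ge0}\Big\|\beta^\alpha(\tau)-\sum_{k=1}^p\big(\gamma_k(\tau-\lambda t_k)-\beta_{k-1}\big)\Big\|\le C\alpha^c.$$

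The proof also determines the curves, including their time shifts. We have $\gamma_k=P\Gamma_k$, where $\Gamma_k[j]=\psi(\langle a_j,\eta_k\rangle)\mathbf 1_{j\in I_k}$ and $\eta_k$ is the unique solution of
$$\dot\eta=-\nabla f(Z_k(\eta)),\qquad Z_k(\eta)=\sum_{j\in I_k}\psi(\langle a_j,\eta\rangle)\,a_j,\tag{3}$$
for which $\eta_k(\sigma)-\sigma r_{k-1}$ tends to $\xi_{k-1}$ exponentially fast as $\sigma\to-\infty$. The offsets are $\xi_0=0$ and $\xi_k=\lim_{\sigma\to+\infty}(\eta_k(\sigma)-\sigma r_k)$ for $1\le k<p$. For the square loss, if $S_k=I_k$, then $\xi_k$ is the orthogonal projection of $\xi_{k-1}$ onto $\{\xi:\langle a_j,\xi\rangle=\frac12\ln(2w^k_j)\text{ for }j\in I_k\}$.

**Corollary 1 (Jump times).** *Let $L(\beta_k)<\ell<L(\beta_{k-1})$, and let $T^\alpha(\ell)$ be the first training time at which the loss equals $\ell$. Under Assumption 2, $T^\alpha(\ell)=t_k\lambda+O(\ln\lambda)$. Under the hypotheses of Theorem 4,*
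$$T^\alpha(\ell)=t_k\ln(1/\alpha)+\sigma_\ell+O(\alpha^c),$$
*where $\sigma_\ell$ is the unique solution of $L(\gamma_k(\sigma_\ell))=\ell$. The implied constants may depend on $\ell$.*

### 4.1 Outline of the proofs

The proof in [10] extracts a limit by compactness after an arc-length change of time. We instead estimate the dual error $\xi(\tau)=\theta(\tau)-\lambda\theta^\circ_{\tau/\lambda}$ directly.

A sign argument shows that errors in the predictions $z$ control errors in $w$, uniformly in $\alpha$. This gives bounded iterates for general losses, which is the obstacle identified in [10]. A dissipation inequality then gives $\xi=o(\lambda)$ and Theorem 2.

The main step is to improve this to $\xi=O(\ln\lambda)$. At a degenerate saddle, the dual equilibrium lies at infinity. We compare $\xi$ with an approximate equilibrium at distance of order $\ln\lambda$, using the monotonicity of $\psi$. This determines every $w_j$ up to a power of $\lambda$, and Theorem 3 follows from scalar differential inequalities. For Theorem 4, we compare two initialisation scales across each jump and show that the recentred trajectories form a Cauchy family.

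## 5 Further discussion and conclusion

**Limits of the trajectory.** Besides [10], the closest work is that of Berthier and Pillaud-Vivien [4]. For quadratic losses and general mirror potentials, they view the dual dynamics as a subgradient flow. Without general position, they prove uniform convergence of the dual variable and weighted $L^2$ convergence of the gradient. Their theorem gives no rate, and it does not identify the predictor when the constrained problem has several solutions. Our Lemmas 4 and 7 use the same monotone structure quantitatively, and beyond quadratic losses.

Zhao et al. [15] treat other architectures with the square loss, assuming one activation at a time and a condition similar to regularity. Declèves, Boursier and Flammarion [7] adapt the argument of [10] to pretrained initialisations. Berthier [3] relates the averaged trajectory to the Lasso path.

**Rates for the end point.** Wind, Antun and Hansen [13] and Matt and Stöger [9] bound the distance between $\beta^\alpha(\infty)$ and an $\ell_1$-minimiser. Entropic selection of the end point appears in [13], and earlier in the study of exponential penalties for linear programs [6]. Theorem 2 shows that the same rule selects every intermediate saddle.

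**Classical tools.** Lemma 6 is a form of the Dikin–Stewart–Todd bound on scaled projections [11, 12]. Lemma 1 is a standard separation argument from linear programming. The Lyapunov function of Lemma 3 is the usual Bregman divergence of mirror descent, up to a constant, and Lemma 5 rests on an inequality of Łojasiewicz type.

**Conclusion.** The saddle-to-saddle description requires neither general position nor a quadratic loss, and strict complementarity governs its accuracy. Our rates concern the dependence on $\alpha$. We have not tracked how the constants depend on the data, and they may grow quickly with the number of saddles. We also leave open the exact exponent on the early part of a regular plateau, and the shape of the jumps that follow a degenerate saddle.

# Appendix

**Organisation.** Appendix A studies the algorithm, and Appendix B gives estimates that need only Assumption 1. Appendices C, D and E prove Theorems 2, 3 and 4. Appendix F contains two technical lemmas whose proofs do not use the other appendices. Throughout, $\lambda$ is large enough.

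## A Properties of Algorithm 1

**Proof of Proposition 1.** Suppose that $\langle a_j,\theta_k\rangle\le1$ for all $j$, which holds for $k=0$. The cone in step 1 is closed, so $z_k$ exists and is unique. Its optimality conditions are
$$\langle a_j,r_k\rangle\le0\quad(j\in I_k),\qquad\langle z_k,r_k\rangle=0.\tag{4}$$
Every $w\in W_k$ satisfies $\sum_jw_j=\langle z_k,\theta_k\rangle$. Hence $W_k$ is a nonempty compact convex set, and $w^k$ exists and is unique. By (4), every element of $W_k$ is supported in $J_k$.

Suppose that $r_k\ne0$. Since $X$ is onto, some $j$ has $\langle a_j,r_k\rangle>0$, and by (4) no such $j$ lies in $I_k$. Thus $t_k<t_{k+1}<\infty$, and the gaps are nonnegative on $[t_k,t_{k+1}]$. The set $I_{k+1}$ contains $J_k$ and an index $j$ with $\langle a_j,r_k\rangle>0$. The next cone therefore contains $z_k+\varepsilon a_j$ for all $\varepsilon>0$, which gives $f(z_{k+1})<f(z_k)$. No set $I_k$ can repeat, so the algorithm terminates.

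Finally, the minimisers of $L$ are the solutions of $X\beta=z_p$. They satisfy $\|\beta\|_1\ge\langle X^\top\theta_p,\beta\rangle=\langle\theta_p,z_p\rangle$, with equality exactly on $PW_p$. The set $I_p$ contains no pair of opposite indices and $\sum_jw_j$ is constant on $W_p$, so minimising $h$ amounts to maximising the entropy. ∎

Each gap is affine and nonnegative on $[t_k,t_{k+1}]$, and it vanishes identically there exactly when $j\in J_k$. On this interval we therefore have
$$\begin{aligned}
g_j(t)&\ge c\min(t-t_k,\,t_{k+1}-t)&&\text{if }k<p,\ j\notin J_k,\\
g_j(t)&\ge c\,(t_{k+1}-t)&&\text{if }k<p,\ j\notin I_k,\\
g_j(t)&\ge c&&\text{if }k=p,\ j\notin J_p=I_p.
\end{aligned}\tag{5}$$

**Lemma 1.** *For each $k$ there are $b_k,\zeta_k\in\mathbb R^n$ such that*
$$\psi(\langle a_j,b_k\rangle)=w^k_j\ \text{ and }\ \langle a_j,\zeta_k\rangle=0\quad(j\in S_k),\qquad\langle a_j,\zeta_k\rangle\le-1\quad(j\in J_k\setminus S_k).$$

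*Proof.* The vector $b_k$ is a Lagrange multiplier for the minimisation of $h$ over the coordinates in $S_k$.

Every $w\in W_k$ is supported in $S_k$. Otherwise a small move from $w^k$ towards $w$ would decrease $h$, because $\psi^{-1}(0^+)=-\infty$. Let $\Pi$ be the orthogonal projection onto $\{a_j:j\in S_k\}^\perp$. Suppose that $0$ lies in the convex hull of $\{\Pi a_j:j\in J_k\setminus S_k\}$. Then some $x\in\ker A$ is supported in $J_k$ and is nonnegative and nonzero on $J_k\setminus S_k$. For small $\varepsilon>0$, the vector $w^k+\varepsilon x$ lies in $W_k$ and is not supported in $S_k$, a contradiction. Separating $0$ from this convex hull within the range of $\Pi$ gives $\zeta_k$. If $J_k=S_k$, take $\zeta_k=0$. ∎

**Proof of Proposition 2.** For $E\subset\{1,\dots,d\}$, let $\Pi_E$ be the orthogonal projection onto $\{a_l:l\in E\}^\perp$ in the original sample space. Suppose that $\beta_k$ is degenerate. Let $E=\operatorname{supp}\beta_k$, and choose $i$ such that $i$ or $-i$ lies in $J_k\setminus S_k$. The residual $y-z_k$ is orthogonal to the columns indexed by $J_k$. Hence $y-z_k=\Pi_Ey$ and $\langle\Pi_Ea_i,y\rangle=0$. Lemma 1 gives $\Pi_Ea_i\ne0$. There are finitely many pairs $(E,i)$, which proves (a).

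If $y=X\beta^\star$ and $k<p$, then $\Pi_Ey\ne0$, so $\beta^\star$ is not supported in $E$. We also have $i\notin E$, $\Pi_E\neq0$ and
$$\sum_{l\notin E}\beta^\star[l]\,\langle\Pi_Ea_i,a_l\rangle=0.$$
Once the columns in $E$ are fixed with $\Pi_E\ne0$, the left side is a nonzero polynomial in the other columns. Fubini's theorem gives (b). ∎

## B General estimates on the iterates

Put $\tau_k=\lambda t_k$ and $\xi(\tau)=\theta(\tau)-\lambda\theta^\circ_{\tau/\lambda}$. Then $\xi(0)=0$, and on $[\tau_k,\tau_{k+1}]$,
$$\dot\xi=r-r_k,\qquad w_j=\psi\big(\langle a_j,\xi\rangle-\lambda g_j(\tau/\lambda)\big).\tag{6}$$
For a fixed $k$, define the nonnegative quantities
$$D=\langle z-z_k,\,r_k-r\rangle,\qquad B(x)=f(x)-f(z_k)+\langle r_k,x-z_k\rangle.$$
We write $w_E$ for the vector $w$ with its coordinates outside $E$ set to zero.

**Lemma 2.** *The flow is defined for all times. For all $\tau\ge0$ and all $k$:*

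*(a) $\|w\|+\|r\|\le C$;*

*(b) $\|w_E-w^k\|\le C\|Aw_E-z_k\|$ for $E\in\{S_k,J_k\}$;*

*(c) $\|w-w^k\|\le C\|z-z_k\|+Ce^{-c\lambda}$.*

*Proof.* Take any $\theta'\in\mathbb R^n$ and let $w'_j=\psi(\langle a_j,\theta'\rangle-\lambda)$. Then $w_j-w'_j$ has the sign of $\langle a_j,\theta-\theta'\rangle$. By Lemma 6, for every index set $E$,
$$\|w_E-w'_E\|\le\chi\|A(w_E-w'_E)\|.$$

(a) We have $\frac{d}{d\tau}f(z)=-2\sum_jw_j\langle a_j,r\rangle^2\le0$, so $z$ stays in the compact set $\{f\le f(0)\}$. Taking $\theta'=0$ and all indices bounds $w$, and global existence follows.

(b) Take $\theta'=\lambda\theta_k+b_k+R\zeta_k$. By Lemma 1, $w'_E\to w^k$ as $R\to\infty$.

(c) Fix $t\in(t_k,t_{k+1})$ and take $\theta'=\lambda\theta^\circ_t+b_k+\varepsilon\lambda\zeta_k$. For a small fixed $\varepsilon>0$, Lemma 1 and (5) give $\|w'-w^k\|\le Ce^{-c\lambda}$. Apply the inequality with all indices. ∎

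**Lemma 3.** *There are constants $K$ and $C$ with the following property. Let $M\ge1$ and $\tau_k\le\tau\le\tau_{k+1}-KM$, and suppose that $\|\xi\|\le M$ on $[\tau_k,\tau]$. Then*
$$\int_{\tau_k}^\tau\Big(D+\sum_{j\in I_k\setminus J_k}w_j\Big)\le C\,(1+\|\xi(\tau_k)\|).$$
*The constants do not depend on $M$.*

*Proof.* Let $V=\frac12\sum_jw_j-\langle z_k,\xi\rangle$. By (6) and Lemma 2(a),
$$\langle z_k,\xi\rangle=\sum_{j\in S_k}w^k_j\,\psi^{-1}(w_j)\le C.$$
Thus $-C\le V\le C(1+\|\xi\|)$. By (1) and (6),
$$\dot V=\langle z,r\rangle-\langle z_k,r-r_k\rangle=-D+\sum_jw_j\langle a_j,r_k\rangle.$$
The coefficient $\langle a_j,r_k\rangle$ is negative for $j\in I_k\setminus J_k$. It can be positive only if $k<p$ and $j\notin I_k$. In that case, for $K$ large enough and $\sigma\in[\tau_k,\tau]$, (5) gives
$$w_j(\sigma)\le\psi\big(\|a_j\|M-c(\tau_{k+1}-\sigma)\big)\le\psi(-c(\tau-\sigma)).$$
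The integral of the last expression is bounded by a constant. Integrating $\dot V$ proves the lemma. ∎

## C Proof of Theorem 2

Let $\bar t_k=\min(t_{k+1},t_p+1)$. We show by induction on $k$ that, as $\lambda\to\infty$,
$$\sup_{[\tau_k,\lambda\bar t_k]}\|\xi\|=o(\lambda),\qquad\int_{t_k}^{\bar t_k}\|z(\lambda t)-z_k\|\,dt\to0.$$
The previous step, or $\xi(0)=0$, gives $\|\xi(\tau_k)\|=o(\lambda)$. Fix a small $\varepsilon>0$ and put $M=\varepsilon\lambda$. Let $\tau^*$ be the largest time in $[\tau_k,\lambda\bar t_k-KM]$ such that $\|\xi\|\le M$ on $[\tau_k,\tau^*]$. Lemma 3 gives $\int_{\tau_k}^{\tau^*}D=o(\lambda)$.

By strict convexity and compactness, for each $\nu>0$ there is $C_\nu$ such that $\|z-z_k\|+\|r-r_k\|\le\nu+C_\nu D$. Hence
$$\int_{\tau_k}^{\tau^*}\big(\|z-z_k\|+\|r-r_k\|\big)=o(\lambda).$$
By (6), $\|\xi(\tau^*)\|=o(\lambda)$, so $\tau^*=\lambda\bar t_k-KM$ for large $\lambda$. The remaining interval has length $K\varepsilon\lambda$, and the integrand is bounded on it. Since $\varepsilon$ is arbitrary, both claims follow.

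The functions $t\mapsto f(z(\lambda t))$ are monotone and converge in $L^1(t_k,\bar t_k)$ to the constant $f(z_k)$. They therefore converge uniformly on compact subsets of $(t_k,\bar t_k)$. On such a set, (5) and (6) give $w_j\to0$ uniformly for $j\notin J_k$. By (4), it follows that $\langle r_k,z-z_k\rangle\to0$. Thus $B(z)\to0$, and strict convexity gives $z\to z_k$ uniformly.

For $k=p$, the quantity $B(z)=f(z)-f(z_p)$ is nonincreasing, so the convergence is uniform on $[t_p+\delta_0,\infty)$. For $k=0$, the second line of (5) gives $w\to0$ uniformly on $[0,t_1-\delta_0]$. Lemma 2(c) completes the proof. ∎

## D Proof of Theorem 3

Assumption 2 now holds. On bounded sets, $f$ is then strongly convex with Lipschitz Hessian. In particular $D\ge c\|z-z_k\|^2$, and $B(x)$ is comparable to $\|x-z_k\|^2$.

### D.1 The dual error

**Lemma 4.** *There is $c_0>0$ such that $\|\xi(\tau)\|\le C\ln(\lambda+\tau)$ for $\tau\le e^{c_0\lambda}$. If $k\le p$ and $\beta_0,\dots,\beta_{k-1}$ are regular, then $\|\xi\|\le C$ on $[0,\tau_k]$.*

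*Proof.* Fix $k$. Let $N=\tau_{k+1}$ if $k<p$, and let $N\in[\tau_p,e^{c_0\lambda}]$ be arbitrary if $k=p$. Put $R=0$ if $\beta_k$ is regular, and $R=\frac12\ln N$ otherwise. Both statements follow by induction on $k$ from the bound
$$\sup_{[\tau_k,N]}\|\xi\|\le C\,(1+R+\|\xi(\tau_k)\|),$$
which we now prove.

Let $b=b_k+R\zeta_k$ and $\bar w_j(\tau)=\psi(\langle a_j,b\rangle-\lambda g_j(\tau/\lambda))$. Let $H=\nabla^2f(z_k)$ and $\|x\|_*^2=\langle x,H^{-1}x\rangle$. Taylor's formula gives $\dot\xi=-HA(w-w^k)+O(D)$, so
$$\frac12\frac{d}{d\tau}\|\xi-b\|_*^2\le-\sum_j\langle a_j,\xi-b\rangle(w_j-w^k_j)+CD\|\xi-b\|.$$
By (6), $\langle a_j,\xi-b\rangle$ has the sign of $w_j-\bar w_j$. If $j\in S_k$, then $\bar w_j=w^k_j$, and the contribution of $j$ is nonpositive. If $j\notin S_k$, the contribution is positive only when $w_j<\bar w_j$. As $w$ is bounded, it is then at most $C\|\xi-b\|\min(1,\bar w_j)$. Therefore
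$$\|\xi(\tau)-b\|_*\le\|\xi(\tau_k)-b\|_*+C\int_{\tau_k}^\tau\Big(D+\sum_{j\notin S_k}\min(1,\bar w_j)\Big).$$
For each $j\notin S_k$ we have $\int_{\tau_k}^N\min(1,\bar w_j)\le C(1+R)$, by one of the following bounds.

- If $j\in J_k\setminus S_k$, then $\bar w_j\le Ce^{-2R}=C/N$.
- If $j\notin J_k$ and $k<p$, then $\bar w_j\le\exp\big(C(1+R)-c\min(\tau-\tau_k,\tau_{k+1}-\tau)\big)$.
- If $j\notin J_k$ and $k=p$, then $\bar w_j\le CN^Ce^{-c\lambda}\le C/N$, provided $c_0$ is small enough.

Consequently, whenever $\tau\le N$ and the hypotheses of Lemma 3 hold,
$$\|\xi(\tau)\|\le C_1(1+R+\|\xi(\tau_k)\|),$$
where $C_1\ge1$ does not depend on $M$. Choose $M$ to be twice the right side. By continuity, $\|\xi\|$ cannot reach $M$ on $[\tau_k,\min(N,\tau_{k+1}-KM)]$. The rest of $[\tau_k,N]$ has length at most $KM$, and $\|\dot\xi\|\le C$. Hence $\|\xi\|\le CM$ on $[\tau_k,N]$. ∎

Together with (6), Lemma 4 gives, for all $j$ and all $\tau\le e^{c_0\lambda}$,
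$$(\lambda+\tau)^{-C}\alpha^{2g_j(\tau/\lambda)}\le w_j(\tau)\le(\lambda+\tau)^{C}\alpha^{2g_j(\tau/\lambda)}.\tag{7}$$

### D.2 Relaxation towards a saddle

Fix $k\ge1$ and write $S=S_k$, $J=J_k$. For $E\in\{S,J\}$, let
$$\rho_E=B(Aw_E)^{1/2},\qquad m_E=\sum_{j\notin E}w_j.$$
By Lemma 2(b), $\rho_E$ is comparable to $\|w_E-w^k\|$. In particular $\|w-w^k\|\le C(\rho_E+m_E)$.

**Lemma 5.** *There is $\rho_0>0$ such that, at almost every time:*

*(a) $\dot\rho_J\le-c\rho_J^2+Cm_J$ if $\rho_J\le\rho_0$;*

*(b) $\dot\rho_S\le-2\mu_k\rho_S+C\rho_S^2+Cm_S$.*

*Proof.* Let $x=Aw_E-z_k$ and $e=\nabla B(Aw_E)$. Both are $O(\rho_E)$. For $j\in E$ we have $\langle a_j,r_k\rangle=0$, so $\langle a_j,r\rangle=-\langle a_j,e\rangle+O(m_E)$. By (1),
$$\frac{d}{d\tau}\rho_E^2=-2Q+O(\rho_Em_E),\qquad Q=\sum_{j\in E}w_j\langle a_j,e\rangle^2.$$
Thus $\rho_E$ is Lipschitz, and its derivative vanishes almost everywhere on its zero set. Elsewhere it is $C^1$ and satisfies $\dot\rho_E\le-Q/\rho_E+Cm_E$.

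(a) If $\rho_J$ is small, then $w_j\ge c$ on $S$, and so $\sum_{j\in J}(w_j-w^k_j)^2/w_j\le C\rho_J$. Convexity and the Cauchy–Schwarz inequality give
$$\rho_J^2\le\langle e,x\rangle=\sum_{j\in J}(w_j-w^k_j)\langle a_j,e\rangle\le(C\rho_JQ)^{1/2}.$$
Hence $Q\ge c\rho_J^3$.

(b) Let $H=\nabla^2f(z_k)$ and $G=H^{1/2}A\operatorname{diag}(w^k)^{1/2}$. The vector $H^{1/2}x$ lies in the range of $G$. The matrix $GG^\top=H^{1/2}X\operatorname{diag}(|\beta_k|)X^\top H^{1/2}$ has smallest nonzero eigenvalue $\mu_k$. Taylor's formula then gives
$$Q=\|G^\top H^{1/2}x\|^2+O(\rho_S^3)\ge\mu_k\langle x,Hx\rangle-C\rho_S^3\ge2\mu_k\rho_S^2-C\rho_S^3.\qquad∎$$

### D.3 Upper and lower bounds

**Proof of (i).** We first show that, for some $c_1>0$,
$$\|w(\tau)-w^k\|\le\frac{C}{\lambda\delta(\tau/\lambda)}\quad\text{if }\tau\in[\tau_k,\tau_{k+1}],\ \ \lambda\delta(\tau/\lambda)\ge C\ln\lambda,\ \ \tau\le e^{c_1\lambda}.\tag{8}$$
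For $k=0$, this follows from (7) and the second line of (5). For $k\ge1$, set
$$[\tau_-,\tau_+]=\begin{cases}[\tau_k+K_1\ln\lambda,\ \tau_{k+1}-K_1\ln\lambda]&\text{if }k<p,\\ [\tau_p,\ e^{c_1\lambda}]&\text{if }k=p.\end{cases}$$
Take $K_1$ large and $c_1<c_0$ small. Then (5) and (7) give $m_J\le\tau_+^{-3}$ on this interval, and Lemmas 3 and 4 give $\int_{\tau_k}^{\tau_+}D\le C\ln\lambda$. Since $\rho_J\le C(\sqrt D+m_J)$, there is $\tau'\in[\tau_-,\tau_-+C\ln\lambda]$ with $\rho_J(\tau')<\rho_0$.

With the constant $c$ of Lemma 5(a), let
$$\varphi(\tau)=\big(\rho_0^{-1}+c(\tau-\tau')/2\big)^{-1}.$$
On $[\tau',\tau_+]$ we have $1/\varphi=O(\tau_+)$, and hence $\dot\varphi=-c\varphi^2/2>-c\varphi^2+Cm_J$. By Lemma 5(a), $\rho_J$ cannot reach $\varphi$ on this interval. Since $\tau'\le\tau_k+C\ln\lambda$, this proves (8).

For $\tau\ge e^{c_1\lambda}$, the monotonicity of $f(z)-f(z_p)$ and (8) give $\|z-z_p\|\le Ce^{-c_1\lambda}$. Lemma 2(c) then gives
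$$\|w(\tau)-w^p\|\le C\alpha^c\qquad(\tau\ge e^{c_1\lambda}).\tag{9}$$
Bounds (8) and (9) prove (i). ∎

**Proof of (ii).** We prove the stronger statement that
$$\|w(\lambda t)-w^k\|\le\lambda^C\alpha^{2\min\{\underline g(t),\ \mu_k(t-t_k)\}}\tag{10}$$
uniformly on compact subsets of $(t_k,t_{k+1})$. For $k=0$, this follows from (7).

Let $k\ge1$ and $\tau=\lambda t$. Since $S=J$, the previous proof gives $\int_{\tau'}^\tau\rho_S\le\int_{\tau'}^\tau\varphi\le C\ln\lambda$. Lemma 5(b), Grönwall's inequality and (7) yield
$$\rho_S(\tau)\le\lambda^C\Big(e^{-2\mu_k(\tau-\tau_k)}+\sum_{j\notin J}\int_{\tau_k}^\tau e^{-2\mu_k(\tau-\sigma)-2\lambda g_j(\sigma/\lambda)}\,d\sigma\Big).$$
Each exponent is affine in $\sigma$, so each integrand is largest at an end point. It is therefore at most $\max\{\alpha^{2\mu_k(t-t_k)},\alpha^{2g_j(t)}\}$. Bounding $m_S$ by (7) gives (10).

Suppose now that $g_j(t)=\underline g(t)<1$, with $j=\pm i$. Then $g_{-j}(t)=2-g_j(t)>1$ and $\beta_k[i]=0$. The lower bound follows from (7) and $|\tilde\beta^\alpha_t[i]|\ge w_j-w_{-j}$. ∎

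**Proof of (iii).** Let $q=\sum_{j\in J\setminus S}w_j$. For $j\in J\setminus S$ we have $g_j=0$ and $g_{-j}=2$, and the corresponding coordinate of $\beta_k$ is zero. By (7),
$$\|\tilde\beta^\alpha_t-\beta_k\|\ge c\,q(\lambda t)-\lambda^C\alpha^4,\qquad q(\lambda t)\ge\lambda^{-C}.$$
This proves the first claim.

Suppose that $\beta_k$ is the first degenerate saddle. Lemma 4 gives $\|\xi(\tau_k)\|\le C$, so $q(\tau_k)\ge c$. Lemma 3, applied with $M=C\ln\lambda$, bounds the integrals of $D$ and of $\sum_{j\in I_k\setminus J}w_j$ over $[\tau_k,\lambda t]$ by a constant. On this interval the coordinates outside $I_k$ are $O(e^{-c\lambda})$, and Lemma 2(c) gives $\rho_S^2\le CD+Ce^{-c\lambda}$. Hence
$$\int_{\tau_k}^{\lambda t}(m_J+\rho_S^2)\le C.$$
By (1), $\dot q\ge-Cq\|r-r_k\|\ge-Cq(\rho_S+m_S)$, where $m_S=q+m_J$. Let $Y=e^{K_2\rho_S}/q$. For a large constant $K_2$, the negative term in Lemma 5(b) absorbs the term linear in $\rho_S$, and we obtain
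$$\dot Y\le C(q+m_J+\rho_S^2)\,Y\le C+C(m_J+\rho_S^2)\,Y.$$
Grönwall's inequality gives $Y(\lambda t)\le C\lambda$, so $q(\lambda t)\ge c/\lambda$. ∎

**Proof of (iv).** In the example, $g_{-i}\ge1$ on $[0,3]$ for $i=1,2,3$. By (7), $w_{-i}\le\alpha$ on $[0,3\lambda]$. On this interval,
$$\dot\theta[2]=-\beta^\alpha[2]-\beta^\alpha[3]\le2\alpha,\qquad\dot\theta[3]=\tfrac12-\beta^\alpha[3]\le\tfrac12+\alpha.$$
At $\tau=3\lambda/2$, the bound (8) gives $e^{2\theta[2]}=w_2/w_1\le C/\lambda$. For $\tau\in[3\lambda/2,3\lambda]$, it follows that
$$\beta^\alpha(\tau)[3]\le w_3=\tfrac12e^{2\theta[2]+2\theta[3]-2\lambda}\le C\lambda^{-1}e^{\tau-2\lambda}.$$
At $\tau=2\lambda+\frac12\ln\lambda$, the right side tends to zero, whereas $\beta_2[3]=1/4$. ∎

## E Proof of Theorem 4 and Corollary 1

**Step 1: length of the path.** Each $w^k$ is an equilibrium of (1), and the vector field is Lipschitz on bounded sets. Thus $\|\dot w\|\le C\|w-w^k\|$. Using (8) away from the jumps and $\|\dot w\|\le C$ near them, we get
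$$\int_0^\tau\|\dot w\|\le C\ln(\lambda+\tau)\qquad(\tau\le e^{c_1\lambda}).\tag{11}$$

**Step 2: plateaus and windows.** We now show the dependence on $\lambda$ by a superscript. Fix $\varepsilon>0$ smaller than a quarter of every $t_{k+1}-t_k$. For $k<p$, put $\xi^\lambda_k=\xi^\lambda(\lambda(t_k+\varepsilon))$. By (6) and (10),
$$\xi^\lambda(\lambda t)=\xi^\lambda_k+O(e^{-c\lambda})\qquad\text{for }t\in[t_k+\varepsilon/2,\ t_{k+1}-\varepsilon/2].\tag{12}$$
By (5) and (7), $w^\lambda=O(e^{-c\lambda})$ on $[0,\lambda(t_1-\varepsilon/2)]$. In particular $\xi^\lambda_0=O(e^{-c\lambda})$.

For $1\le k\le p$, let $\eta^\lambda_k(\sigma)=\theta^\lambda(\lambda t_k+\sigma)-\lambda\theta_k$. We consider it on the window
$$U^\lambda_k=[-\varepsilon\lambda,\varepsilon\lambda]\quad(k<p),\qquad U^\lambda_p=[-\varepsilon\lambda,e^{c_2\lambda}],$$
where $c_2\in(0,c_1)$ will be chosen below. For $j\in I_k$ we have $w^\lambda_j(\lambda t_k+\sigma)=\psi(\langle a_j,\eta^\lambda_k(\sigma)\rangle)$.

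For $j\notin I_k$, the gap is at least $g_j(t_k)/2>0$ on $[t_k-\varepsilon,t_k+\varepsilon]$. We also know that $m_{J_p}\le e^{-3c_1\lambda}$ on $[\tau_p,e^{c_1\lambda}]$. With (7), this shows that the coordinates outside $I_k$ are $O(e^{-c\lambda})$ on the window. Hence $\eta^\lambda_k$ solves (3) on $U^\lambda_k$ up to an error $O(e^{-c\lambda})$, with $c$ independent of $c_2$.

**Step 3: comparison of two scales.** Let $\lambda\le\lambda'\le2\lambda$. We prove by induction on $k\geq1$ that
$$\sup_{U^\lambda_k}\|\eta^\lambda_k-\eta^{\lambda'}_k\|\le Ce^{-c\lambda},\qquad\text{and}\qquad\|\xi^\lambda_k-\xi^{\lambda'}_k\|\le Ce^{-c\lambda}\ \text{ if }k<p.\tag{13}$$
The second bound holds for $k=0$ by Step 2. Assume it for $k-1$. For $\nu\in\{\lambda,\lambda'\}$ we have $\varepsilon\lambda/\nu\in[\varepsilon/2,\varepsilon]$, so (12) gives
$$\eta^\nu_k(-\varepsilon\lambda)=-\varepsilon\lambda\,r_{k-1}+\xi^\nu_{k-1}+O(e^{-c\lambda}).\tag{14}$$
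The two curves thus enter $U^\lambda_k$ within $Ce^{-c\lambda}$ of each other. We apply Lemma 7 with the length bound (11).

If $k<p$, their distance on the window is at most $\lambda^Ce^{-c\lambda}$. If $k=p$, it is at most $Ce^{Cc_2\lambda-c\lambda}$, with $C$ and $c$ independent of $c_2$, and we fix $c_2$ so that $Cc_2<c/2$. This proves the first bound in (13). For $k<p$, (12) also gives
$$\eta^\nu_k(\varepsilon\lambda)=\varepsilon\lambda\,r_k+\xi^\nu_k+O(e^{-c\lambda}),\tag{15}$$
and the second bound follows.

**Step 4: the orbits.** The windows increase to $\mathbb R$ as $\lambda\to\infty$. Summing (13) over the scales $\lambda,2\lambda,4\lambda,\dots$ gives limits $\eta_k$ and $\xi_k$, with $\xi_0=0$, such that
$$\sup_{U^\lambda_k}\|\eta^\lambda_k-\eta_k\|\le Ce^{-c\lambda},\qquad\|\xi^\lambda_k-\xi_k\|\le Ce^{-c\lambda}\quad(k<p).$$
Passing to the limit in the integral form of the equation shows that $\eta_k$ solves (3) on $\mathbb R$. Define $\Gamma_k$ and $\gamma_k=P\Gamma_k$ as in Section 4. Then $\Gamma_k$ solves the differential equation in (1). Since $I_k$ contains no pair of opposite indices, $\dot\gamma_k=-2|\gamma_k|\odot\nabla L(\gamma_k)$. Since $w^\lambda$ is bounded, we also have
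$$\sup_{\sigma\in U^\lambda_k}\|w^\lambda(\lambda t_k+\sigma)-\Gamma_k(\sigma)\|\le Ce^{-c\lambda}.\tag{16}$$

Given $\sigma$ with $|\sigma|$ large, choose $\lambda$ so that $\sigma$ is an end point of $U^\lambda_k$. Combining (16) with (10), or with (8) on the last plateau, gives
$$\begin{aligned}
\|\Gamma_k(\sigma)-w^{k-1}\|&\le Ce^{-c|\sigma|}&&(\sigma\to-\infty),\\
\|\Gamma_k(\sigma)-w^k\|&\le Ce^{-c\sigma}&&(\sigma\to+\infty,\ k<p),\\
\|\Gamma_p(\sigma)-w^p\|&\le C\sigma^{-c}&&(\sigma\to+\infty).
\end{aligned}\tag{17}$$

**Step 5: the uniform bound.** Suppose that $\tau-\tau_k\in U^\lambda_k$ for some $k$. By (17) and $\beta_0=0$, the sum in Theorem 4 telescopes to $\gamma_k(\tau-\tau_k)+O(e^{-c\lambda})$, and (16) gives the bound.

Otherwise, $\tau$ lies in some interval $[\tau_k,\tau_{k+1}]$ and outside all the shifted windows. By (17), the sum equals $\beta_k+O(e^{-c\lambda})$. So does $\beta^\alpha(\tau)$: this follows from Step 2 if $k=0$, from (10) if $0<k<p$, and from (8) and (9) if $k=p$. Theorem 4 is proved. ∎

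**The recursion for the orbits.** By (14) and (15), $\eta_k$ has the asymptotic behaviour stated after (3). Let $\eta'$ be another solution with the same behaviour at $-\infty$. The corresponding curve $\Gamma'$ also tends to $w^{k-1}$ exponentially fast. As in Step 1, both $\Gamma_k$ and $\Gamma'$ then have finite length on each half-line $(-\infty,\sigma]$. Lemma 7, with its initial time sent to $-\infty$, gives $\eta'=\eta_k$.

For the square loss, $\dot\eta_k-r_{k-1}$ and $\dot\eta_k-r_k$ lie in the span of $(a_j)_{j\in I_k}$. Hence so does
$$\xi_k-\xi_{k-1}=\int_{-\infty}^0(\dot\eta_k-r_{k-1})+\int_0^\infty(\dot\eta_k-r_k).$$
By (17), $\psi(\langle a_j,\xi_k\rangle)=w^k_j$ for $j\in S_k$. When $S_k=I_k$, these two facts give the projection formula.

**Proof of Corollary 1.** By Theorem 3(i), for a suitable $C$, the losses at times $\tau_k-C\ln\lambda$ and $\tau_k+C\ln\lambda$ tend to $L(\beta_{k-1})$ and $L(\beta_k)$. The loss is monotone, which gives the first claim.

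The curve $\gamma_k$ is a nonconstant solution of a locally Lipschitz equation, so it never meets an equilibrium. Thus $\frac{d}{d\sigma}L(\gamma_k)=-2\sum_i|\gamma_k[i]|\,(\partial_iL(\gamma_k))^2<0$. By (16), $L(\beta^\alpha(\tau_k+\sigma))=L(\gamma_k(\sigma))+O(\alpha^c)$ near $\sigma_\ell$. The second claim follows, again by monotonicity. ∎

## F Technical lemmas

**Lemma 6.** *There is a constant $\chi$, depending only on $A$, with the following property. Let $x\in\mathbb R^{2d}$, and suppose that some $\eta\in\mathbb R^n$ satisfies $x_j\langle a_j,\eta\rangle>0$ whenever $x_j\ne0$. Then $\|x\|\le\chi\|Ax\|$.*

*Proof.* Consider the closed cone of vectors $x'$ that are supported in $\operatorname{supp}x$ and satisfy $x'_jx_j\ge0$ for all $j$. Every nonzero $x'$ in this cone has $\langle Ax',\eta\rangle>0$, so $Ax'\ne0$. By compactness, $\|Ax'\|$ has a positive minimum over the unit vectors of the cone. The cone depends only on the sign pattern of $x$, and there are finitely many patterns. ∎

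**Lemma 7.** *Suppose that Assumption 2 holds. Let $\eta$ and $\eta'$ be $C^1$ curves on $[\sigma_0,\sigma_1]$ that satisfy (3) up to an error of norm at most $\epsilon$. Suppose that the curves $Z=Z_k(\eta)$ and $Z'=Z_k(\eta')$ stay in a fixed ball and have length at most $\Lambda$. Then*
$$\sup_{[\sigma_0,\sigma_1]}\|\eta-\eta'\|\le Ce^{C\Lambda}\big(\|\eta(\sigma_0)-\eta'(\sigma_0)\|+\epsilon(\sigma_1-\sigma_0)\big),$$
*where $C$ depends only on $f$ and the ball.*

*Proof.* Let $H(\sigma)=\int_0^1\nabla^2f(Z'+s(Z-Z'))\,ds$, so that $\nabla f(Z)-\nabla f(Z')=H(Z-Z')$. The eigenvalues of $H$ lie in $[c,C]$, and $\|\dot H\|\le C(\|\dot Z\|+\|\dot Z'\|)$. Put $\Phi=\langle\eta-\eta',H^{-1}(\eta-\eta')\rangle$. Then
$$\dot\Phi\le-2\langle\eta-\eta',Z-Z'\rangle+C\epsilon\sqrt\Phi+C\|\dot H\|\,\Phi.$$
The first term is nonpositive because $\psi$ is increasing. Grönwall's inequality for $\sqrt\Phi$ gives the result. ∎
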